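# Bicycle Revisited: A Short Proof of Identifiability from Perfect Single-Gene Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback loops make causal graphs hard to identify, yet they are common in gene regulation. The Bicycle model of Rohbeck et al. (2024) accommodates them by treating cells as steady-state samples of a linear stochastic system with unit decay rates and independent noise. Its main theorem states that the exact latent moments under all perfect single-gene interventions determine the parameters, provided that $G$ matrices built from the covariances are invertible, where $G\ge 2$ is the number of genes. In this work, we give a short proof that (i) yields the full theorem, (ii) replaces its $G$ linear systems with a single matrix identity and (iii) shows that its invertibility hypothesis is automatic whenever the unperturbed system also has a steady state.

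**Keywords:** Cyclic Graphs, Identifiability, Continuous Lyapunov Models, Interventions

## 1. Introduction

Perturbation screens measure how a population of cells responds when individual genes are switched off. A gene regulatory network (GRN) fitted to such data can be read causally only if no other network explains the data equally well. This is a real concern in the presence of feedback, since different dynamics can share one steady state.

Rohbeck et al. (2024) address this question for their Bicycle model. Their main identifiability result (Theorem 3, Appendix C) concerns the usual experimental design, in which each of the $G$ genes is perturbed in turn. It collects the covariances of each target with all genes in a matrix $\omega^I$, and assumes that all $G$ principal submatrices of order $G-1$ are invertible. Their proof does not say when this assumption holds.

Here, we give a simpler proof by determining what $\omega^I$ is. Assume perfect interventions, independent noise and a steady state in each condition, and let $\beta$ be the GRN matrix. We show that, unless $\omega^I$ has rank one,

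$$\omega^I \text{ equals } (2\mathbb I-\beta)^{-1} \text{ up to a rescaling of its rows.}$$

Since $\beta$ has zero diagonal, one inversion recovers it. The rank-one case cannot occur if the unperturbed system has a steady state. For $G\ge3$ it is also excluded by the original hypothesis, and for $G=2$ the network can be read off directly.

## 2. Related Work and Background

We first describe the original proof, then the source of our final step, and then other identifiability results for steady-state models.

**The Original Proof** The closest work, and the only earlier proof of the theorem known to us, is that of Rohbeck et al. (2024). They split the GRN into single-column matrices and expand each Lyapunov equation into four families of scalar identities. They then regroup one family across conditions into a separate linear system for each gene, whose invertibility they assume. Our starting point, Eq. (4) below, is the vector form of their first and third families. We depart from their argument by solving this equation within a single condition, where the coefficient matrix is already known to be invertible.

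**Inversion of Response Matrices** Recovering direct effects by inverting a matrix of responses and normalizing its diagonal is an established idea. It underlies modular response analysis (Kholodenko et al., 2002) and the passage from total to direct effects in linear cyclic structural equation models (Eberhardt et al., 2010; Hyttinen et al., 2012). Brown et al. (2025) apply it to perturbation screens. We borrow this step, with covariances in the role of the responses.

**Continuous Lyapunov Models** These models were studied by Varando and Hansen (2020). Identifiability from observational data is treated by Dettling et al. (2023) for a known graph and known noise, and by Recke and Hansen (2026) for generic non-Gaussian models. Zweig et al. (2025) consider known shift interventions and random low-rank interactions. Salehkaleybar (2026) needs only observational data and one intervention per strongly connected component. That result is generic, holds up to scale, and requires graphical and spectral assumptions. Its interventions also leave the basal rate and noise of the target unchanged. None of these results contains the theorem considered here.

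## 3. Methods

We recall the dynamics in Sec. 3.1 and the interventions in Sec. 3.2. Both are due to Rohbeck et al. (2024), who build on Wang et al. (2023).

### 3.1. Latent Dynamics

The latent expression state $z\in\mathbb R^G$ of an unperturbed cell follows the Ornstein–Uhlenbeck process

$$dz=(\alpha-Bz)\,dt+\sigma\,dW,\qquad B=\mathbb I-\beta^T. \tag{1}$$

Here $\alpha$ contains the basal transcription rates, $\beta_{hg}$ is the direct effect of gene $h$ on gene $g$, and $\beta_{gg}=0$. The noise is independent across genes, i.e., $\sigma$ is diagonal with positive entries $\sigma_g$. We call a matrix *stable* if all its eigenvalues have positive real part. The process has a steady state exactly when $B$ is stable.

### 3.2. Perfect Interventions

Condition $i$ has a known target set $P^i$. For each $g\in P^i$, the intervention deletes all edges into $g$ and replaces $\alpha_g$ and $\sigma_g$ with unknown values $\hat\alpha^i_g$ and $\hat\sigma^i_g>0$. We write $\alpha^i,B^i,\sigma^i$ for the resulting parameters and $e_g$ for the $g$-th standard basis vector. Thus row $g$ of $B^i$ is $e_g^T$ if $g\in P^i$, and is row $g$ of $B$ otherwise.

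If $B^i$ is stable, the steady state is Gaussian, and its mean $\bar z^i$ and positive definite covariance $\omega^i$ satisfy (Wang and Uhlenbeck, 1945)

$$B^i\bar z^i=\alpha^i,\qquad B^i\omega^i+\omega^i(B^i)^T=(\sigma^i)^2. \tag{2}$$

Beyond these standard facts, we use only elementary linear algebra.

## 4. Identifiability Results

### 4.1. Assumptions

As in the original theorem, each observed condition has a steady state, and its latent moments are known exactly. A parameter is *identified* if it takes the same value in all models of Sec. 3 that produce these moments. We take $G\ge2$, as is implicit in the original requirement that target sets be strict subsets of the genes. We assume stability of the unperturbed matrix $B$ only where we say so.

In this section, we observe the conditions $P^i=\{i\}$ for $i=1,\dots,G$. We abbreviate $\hat\sigma_i=\hat\sigma^i_i$ and set $v^i=\omega^ie_i$. The matrix $\omega^I$ has rows $(v^1)^T,\dots,(v^G)^T$, so its $i$-th row is the $i$-th row of $\omega^i$.

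Rohbeck et al. assume that, for every $j$, deleting row and column $j$ of $\omega^I$ leaves an invertible matrix $\omega^I_{\neg j,\neg j}$. This implies $\operatorname{rank}\omega^I\ge G-1$, so the following statement contains their theorem.

### 4.2. Single-Gene Interventions

**Theorem 1** *Under the assumptions of Sec. 4.1, suppose that $\operatorname{rank}\omega^I\ge2$ or that $G=2$. Then the covariances $\omega^i$ identify $\beta$, $\sigma$ and $\hat\sigma$. Together with the means $\bar z^i$, they also identify $\alpha$ and $\hat\alpha$. If $\operatorname{rank}\omega^I\ge2$, then $K=(\omega^I)^{-1}$ exists, has nonzero diagonal entries, and satisfies*

$$\beta_{hg}=-2\,K_{hg}/K_{gg}\qquad(h\ne g). \tag{3}$$

**Proof** Let $M=\mathbb I+B=(2\mathbb I-\beta)^T$. Since $(B^i)^Te_i=e_i$, applying the Lyapunov equation in (2) to $e_i$ gives

$$(\mathbb I+B^i)\,v^i=\hat\sigma_i^2\,e_i. \tag{4}$$

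The matrix $\mathbb I+B^i$ agrees with $M$ outside row $i$, and it is invertible because $B^i$ is stable. Hence, for every vector $x$,

$$Mx\in\mathbb Re_i\ \Longrightarrow\ (\mathbb I+B^i)x\in\mathbb Re_i\ \Longrightarrow\ x\in\mathbb Rv^i. \tag{5}$$

Suppose $\operatorname{rank}\omega^I\ge2$. Then $M$ is invertible, since by (5) a nonzero vector in its kernel would be parallel to every $v^i$. By (5) again, $M^{-1}e_i=c_iv^i$ for some $c_i\neq0$. With $C=\operatorname{diag}(c_1,\dots,c_G)$, this reads

$$(2\mathbb I-\beta)^{-1}=C\,\omega^I. \tag{6}$$

So $\omega^I$ has the inverse $K=(2\mathbb I-\beta)C$. Its entries are $K_{gg}=2c_g$ and $K_{hg}=-\beta_{hg}c_g$, which proves (3). If instead $G=2$, coordinate $j\ne i$ of (4) already gives $\beta_{ij}=2\omega^i_{ij}/\omega^i_{ii}$.

Now $\beta$ determines every $B^i$, so the left-hand sides of (2) give $\sigma^i$ from the covariances and $\alpha^i$ from the means. Each gene is targeted in one condition and untargeted in another, so these contain all remaining parameters. ∎

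Bicycle describes unperturbed cells by a steady state as well. In that case, no hypothesis on $\omega^I$ is needed.

**Corollary 2** *Under the assumptions of Sec. 4.1, suppose that $B$ is stable. Then $\omega^I$ and all submatrices $\omega^I_{\neg j,\neg j}$ are invertible, and all conclusions of Theorem 1 hold.*

**Proof** Stability makes $M=\mathbb I+B$ invertible, which is all that was needed to pass from (5) to (6). Thus $\omega^I$ has rank $G$, and Theorem 1 applies. By the cofactor formula, $\det\omega^I_{\neg j,\neg j}=K_{jj}\det\omega^I\neq0$. ∎

### 4.3. Example: A Three-Gene Feedback Loop

Consider the cycle $1\to2\to3\to1$ with all edge weights equal to $2r$, and let $\hat\sigma_i^2=2$. Each intervention breaks the cycle, so every $B^i$ is stable. Eq. (4) gives

$$\omega^I=\begin{pmatrix}1&r&r^2\\ r^2&1&r\\ r&r^2&1\end{pmatrix},\qquad K=\frac1{1-r^3}\begin{pmatrix}1&-r&0\\0&1&-r\\-r&0&1\end{pmatrix}\quad(r\ne1).$$

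Eq. (3) returns $2r$ on the three edges and zero elsewhere. The unperturbed system is stable exactly for $-1<r<1/2$. At the exceptional value $r=1$, outside this range, $\omega^I$ has rank one and the original hypothesis fails too.

## 5. Discussion

We have derived the main identifiability theorem for Bicycle from the single implication (5), applied first to the kernel of $M$ and then to the columns of $M^{-1}$. The proof needs no decomposition of $\beta$, no entrywise expansion of the Lyapunov equation and no submatrices. It also explains the original hypothesis: for $G\ge3$, its $G$ invertibility conditions amount to the one condition that $2$ is not an eigenvalue of $\beta$. Appendix A applies the same reasoning to other experimental designs. Two questions are left for future work:

**Finite Samples:** Like the original theorem, our results concern exact latent moments. Eq. (3) suggests an estimator that costs $\mathcal O(G^3)$ operations, but we have not studied its behavior under sampling or technical noise.

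**The Rank-One Case:** We make no claim when $G\ge3$ and $\omega^I$ has rank one. This case lies outside the original theorem and requires an unperturbed system with no steady state.

## Appendix A. Multi-Gene Interventions

This appendix is not needed for Theorem 1. We keep $G\ge2$, perfect interventions, independent noise, stable $B^i$ and exact moments, but allow larger target sets. Applying the Lyapunov equation to $e_t$, as for (4), gives

$$(\mathbb I+B^i)\,\omega^ie_t=(\hat\sigma^i_t)^2e_t\qquad(t\in P^i). \tag{7}$$

In both designs below, each gene is untargeted in some condition. It therefore suffices to identify $\beta$. Eq. (2) then gives $\sigma,\hat\sigma$ from the covariances and $\alpha,\hat\alpha$ from the means.

### A.1. All but One Gene Perturbed

The other positive result of Rohbeck et al. (2024, Theorem 2) can also be written in the form (3). The argument is theirs, expressed through the precision matrix.

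**Theorem 3** *Suppose that, for each gene $g$, condition $g$ targets all genes except $g$. Let $\Theta^g=(\omega^g)^{-1}$. Then $\beta_{hg}=-2\Theta^g_{hg}/\Theta^g_{gg}$ for $h\ne g$.*

**Proof** Coordinate $g$ of (7) in condition $g$ gives $e_g^TM\omega^ge_t=0$ for all $t\ne g$. Hence $M^Te_g=(2\mathbb I-\beta)e_g$ is a multiple of $\Theta^ge_g$. Its $g$-th entry equals $2$, which fixes the factor. ∎

### A.2. Designs Satisfying the Pair Condition

A design satisfies the *pair condition* (Eberhardt et al., 2010; Hyttinen et al., 2012) if, for every ordered pair $h\ne g$, some condition targets $h$ but not $g$.

**Theorem 4** *Suppose that the design satisfies the pair condition. Then the covariances identify $\beta$ among all models in which $B$ and every $B^i$ are stable.*

**Proof** Let $E^i=\operatorname{span}\{e_t:t\in P^i\}$. The invertible matrix $\mathbb I+B^i$ agrees with $M$ outside the rows in $P^i$, so (7) gives

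$$Mx\in E^i\iff(\mathbb I+B^i)x\in E^i\iff x\in\omega^iE^i.$$

By the pair condition, the spaces $E^i$ with $h\in P^i$ intersect in $\mathbb Re_h$. Since $M$ is invertible,

$$\bigcap_{i:\,h\in P^i}\omega^iE^i=\mathbb R\,M^{-1}e_h.$$

The left-hand side depends only on the data. For each $h$, choose a nonzero vector in it as row $h$ of a matrix. This matrix satisfies (6) in place of $\omega^I$, for some invertible diagonal $C$, so (3) recovers $\beta$ from its inverse. ∎

The standard binary design satisfies the pair condition with $2\lceil\log_2G\rceil$ conditions. Number the genes $0,\dots,G-1$ and, for each binary digit, target once the genes where it is $0$ and once those where it is $1$.
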